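\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\O}{\mathbb{O}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\row}{\mathrm{row}}

\title{\textbf{How Much Can a POMDP Hide and Still Be Learned?}}
\author{Claude}
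\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard route to sample-efficient learning of partially observable Markov decision processes (POMDPs) assumes that the smallest singular value of an emission matrix is bounded below. Two states that look alike can void this assumption.

We determine the sample complexity without it. Consider a time-homogeneous POMDP with $S$ states, $A$ actions, $O$ observations and horizon $H$, whose emission matrix has at most $k\le H$ singular values below $\alpha$. We show that an $\eps$-optimal policy can be learned from
\[
\tilde\cO\big(\poly(S,A,O,H)\cdot (CAH^2/k^2)^k/(\alpha\eps)^2\big)
\]
episodes, where neither $C$ nor the polynomial depends on $k$. Nothing is assumed about the transitions or about the $k$ hidden directions. We prove that the exponential factor is optimal up to the value of $C$. More generally, minimizing the bound over $k$ gives the minimax rate, in the same sense, for every profile of small singular values. The same parameter controls planning: quasi-polynomial time suffices if all but polylogarithmically many directions are observable with a constant margin.
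\end{abstract}

\section{Introduction}

An agent in a partially observable Markov decision process (POMDP) must learn to act without seeing the state. In general this takes a number of episodes exponential in the horizon \citep{kal}. \citet{jin} and \citet{liu} showed that polynomially many episodes suffice when the POMDP is \emph{weakly revealing}. This means that its emission matrix $\O$, or a multi-step version of it, has $S$-th singular value at least $\alpha$.

This condition requires every direction in the space of beliefs to be revealed. Suppose that a robot recognizes all but two of a thousand rooms, and those two look the same. Then $\sigma_S(\O)=0$. A longer window need not help, since the two rooms may lead to arbitrarily similar futures. The guarantees for weakly revealing POMDPs then say no more about this robot than about a blind one. Yet such perceptual aliasing was one of the original reasons to study learning under partial observability \citep{wb}. We therefore ask:
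\begin{center}
\textbf{What is the price of the directions that the observations do not reveal?}
\end{center}

The usual hard instance suggests that the price is prohibitive, since it hides only one direction. However, that instance changes its dynamics at every step. We show that when the hidden directions evolve by a fixed rule, \emph{each of them multiplies the sample complexity by about $AH^2$}. For time-homogeneous POMDPs, the minimax number of episodes is governed by
\begin{equation}\label{eq:headline}
\min_{k}\ \frac{(AH^2/k^2)^k}{\sigma_{S-k}(\O)^2\,\eps^2},
\end{equation}
up to a fixed polynomial and a constant factor per hidden direction. The term $k=0$, whose numerator is read as $1$, is the weakly revealing rate.

The upper bound (Theorem~\ref{thm:upper}) needs no assumption on reachability, mixing, or separation between states. A single algorithm attains it without knowing the spectrum (Corollary~\ref{cor:adaptive}). It extends to multi-step emission matrices and contains the polynomial learnability of weakly revealing POMDPs as the case $k=0$. The lower bound (Theorem~\ref{thm:lower}) holds for every profile of up to $H/200$ small singular values. To our knowledge, no earlier guarantee was exponential only in the number of hidden directions.

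We also prove that a known POMDP with $k$ hidden directions and observability margin $\gamma$ can be solved in time $(2OA)^{\cO((k+1)\gamma^{-2}\log(2SH/\eps))}$ (Theorem~\ref{thm:plan}). This extends the planning theorem of \citet{gmr} to models in which the agent may need to remember the distant past. Our learning algorithm, like that of \citet{liu}, is not computationally efficient.

\subsection{Overview of techniques}

\begin{itemize}
\item \textbf{A triangular system of seminorms.} The main step shows that $k$ extra steps of observation compensate for $k$ hidden directions. Any difference between two beliefs that affects the next $H$ steps is already visible, with controlled loss, in that short window. No further singular value is needed. We prove this by eliminating the hidden directions one at a time with a pivoting rule. The resulting system of inequalities is triangular with unit diagonal, so its solutions grow polynomially in $H$.

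\item \textbf{An encrypted slow chain.} In our hard instance, the correct action is displayed at every step under a secret key. Correct play moves the hidden state forward at rate about $k/H$. Without the key, each stage divides the chance of survival by $A$ and the signal by $H/k$. The second loss is squared in the sample complexity.

\item \textbf{Volume decay.} With hidden directions, the belief need not forget its initial value. We show instead that the belief update contracts $(2k+2)$-dimensional volumes. A belief is then approximately described by a short window of history and $\cO(k+1)$ real numbers.
\end{itemize}

\subsection{Related works}

\paragraph{Hardness of learning POMDPs.}
The exponential lower bound is due to \citet{kal}, and an upper bound of order $A^H$ goes back to \citet{kmn}. For time-homogeneous models, trying the optimal policy of every model in a grid gives a bound with exponent $S^2A+SO$. Planning is PSPACE-complete \citep{pt}.

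\paragraph{Revealing POMDPs and predictive representations.}
\citet{liu} introduced optimistic maximum likelihood estimation (OMLE), which is the algorithm we use. \citet{cbm}, \citet{omle} and \citet{zhan} extended its analysis to models in which short futures stably determine long futures. Appendix~\ref{app:learn} is a self-contained version of their arguments. Our contribution to the upper bound is to prove such stability when the emission matrix has no well-conditioned inverse. Lower bounds for $k=0$, including the factor $(\alpha\eps)^{-2}$, were proved by \citet{chen}.

\paragraph{Rank-deficient emissions.}
\citet{wn} learn hidden Markov models with two aliased states, and \citet{shaw} recover POMDPs up to a partition of the states. \citet{lee} remove the revealing condition by showing the states to the learner in hindsight. \citet{kwon} learn latent MDPs with a constant number of contexts. There the hidden variable stays fixed during an episode, and their class and ours do not contain each other.

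\paragraph{Planning.}
\citet{gmr} plan in time $H(OA)^{\cO(\gamma^{-4}\log(SH/\eps))}$ under the observability condition of \citet{ekm}, which corresponds to $k=0$. \citet{djs} study quasi-polynomial planning for decodable POMDPs. Planning over a cover of the reachable beliefs is a standard idea \citep{hlr}; our contribution is the bound on the cover.

\paragraph{Products of matrices.}
The exact form of our stability theorem, in which a small signal is replaced by a zero signal, is a classical dimension count \citep{paz}. For one matrix, the quantitative form is related to the power-sum inequalities of \citet{turan}. The closest noncommutative result is the uniform polynomial bound on matrix products conjectured by \citet{ew} and proved by \citet{cs}. Its exponent is governed by the dimension of the whole space, while ours depends only on the hidden subspace.

\section{Preliminaries}

We follow the episodic model of \citet{liu}. A POMDP $\theta=(\mu_1,\T,\O)$ has $S$ states, $A$ actions, $O$ observations and horizon $H$. The first state is drawn from $\mu_1$. At step $h$ the agent sees $o_h\sim\O_h(\cdot\mid s_h)$, receives a known reward $r_h(o_h)\in[0,1]$, and chooses $a_h$. The next state is $s_{h+1}\sim\T_{h,a_h}(\cdot\mid s_h)$. The POMDP is \emph{time-homogeneous} if $\O_h$ and $\T_{h,a}$ do not depend on $h\in[H]$.

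Policies may depend on the whole history. For $\tau_h=(o_1,a_1,\dots,o_h,a_h)$, let $\pi(\tau_h)$ be the product of the action probabilities of $\pi$ along $\tau_h$. We write $\P^\pi_\theta$ for the law of $\tau_H$ and $V^\pi(\theta)$ for the expected total reward.

\paragraph{Learning objective.}
The learner interacts with an unknown model $\theta^\star$. It must output an $\eps$-optimal policy, that is, one with value at least $V^\star-\eps$, where $V^\star=\max_\pi V^\pi(\theta^\star)$. Throughout, $\eps,\delta\in(0,1)$.

\paragraph{Seminorms.}
Let $B_h(o,a)=\T_{h,a}\operatorname{diag}(\O_h(o\mid\cdot))$ be the unnormalized belief update. For a seminorm $p$ on $\R^S$, define the seminorm
\[
(\Phi_hp)(x)=\sum_o\max_a\,p\big(B_h(o,a)x\big).
\]
The map $\Phi_h$ is monotone, subadditive and positively homogeneous in $p$. Since the matrices are stochastic, $\Phi_h\|\cdot\|_1\le\|\cdot\|_1$.

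The $t$-step emission-action matrix $\M_{h,t}$ has a row for each sequence $(o_h,a_h,\dots,a_{h+t-2},o_{h+t-1})$ and a column for each state $s$. Its entry is the probability of these observations when $s_h=s$ and these actions are played. For a vector $f$ indexed by such sequences and for $x\in\R^S$, put
\[
\|f\|_\Pi=\sum_{o_h}\max_{a_h}\cdots\max_{a_{h+t-2}}\sum_{o_{h+t-1}}|f|,
\qquad
\|x\|_{h,t}=\|\M_{h,t}x\|_\Pi,
\qquad
\|x\|_{h,0}=|\one^\top x|.
\]
For two beliefs $b,b'$, the number $\|b-b'\|_{h,t}$ is the largest $\ell_1$ distance that a policy can create between their $t$-step futures. We have
\begin{equation}\label{eq:rec}
\|\cdot\|_{h,t+1}=\Phi_h\|\cdot\|_{h+1,t},
\qquad
\|x\|_{h,t}\le\|x\|_{h,t+1}\le\|x\|_1 .
\end{equation}

\paragraph{Notation.}
We write $\dist(x,\K)$ for the $\ell_1$ distance from $x$ to a subspace $\K$, and $\sigma_i$ for the $i$-th largest singular value, which is zero beyond the rank. The letters $c,C$ denote positive absolute constants. The notation $\tilde\cO$ hides factors polylogarithmic in its argument and in $1/\delta$.

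\section{POMDPs with Few Hidden Directions}

\subsection{The combination lock revisited}

The standard hard instance has a good state and a bad state, which look the same until the last step. The agent stays in the good state only by playing a secret action $a_h^\star$ at each step $h$. Only one direction of $\R^2$ is hidden, but the dynamics on it encode a new secret at every step. To make this instance time-homogeneous, one adds the step to the state, and about $H$ directions become hidden. This suggests counting hidden directions whose dynamics do not change.

\subsection{The condition}

\begin{assumption}[$k$ hidden directions]\label{asp}
There are $m\in[H]$, $\gamma\in(0,1]$ and a subspace $\K\subseteq\{x\in\R^S:\one^\top x=0\}$ of dimension at most $k$ such that:
\begin{enumerate}
\item[(i)] $\|x\|_{h,m}\ge\gamma\dist(x,\K)$ for all $x\in\R^S$ and $h\le H-m+1$;
\item[(ii)] for all $z\in\K$ and all $(o,a)$, the vector $B_h(o,a)z$ does not depend on $h\in[H]$.
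\end{enumerate}
\end{assumption}

The learner does not know $\K$. The subspace need not be invariant under the dynamics, so hidden information can affect later observations and rewards. Part (ii) is automatic if the POMDP is time-homogeneous or if $k=0$. The combination lock shows that it cannot simply be dropped. The next proposition is proved in Appendix~\ref{app:examples}.

\begin{proposition}\label{prop:examples}
Assumption~\ref{asp} holds in each of the following cases.
\begin{enumerate}
\item[(a)] The POMDP is $m$-step $\alpha$-weakly revealing, that is, $\min_h\sigma_S(\M_{h,m})\ge\alpha$. Here $k=0$ and $\gamma=\alpha/\sqrt{SA^{m-1}}$.
\item[(b)] It is time-homogeneous and $\sigma_{S-k}(\M_{1,m})\ge\alpha$. Here $\gamma=\alpha/(3\sqrt{SA^{m-1}})$.
\item[(c)] It is time-homogeneous and the observation is a deterministic function of the state taking $O$ values. Here $k=S-O$ and $m=\gamma=1$.
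\item[(d)] It is time-homogeneous and otherwise arbitrary. Here $k=S-1$ and $m=\gamma=1$.
\end{enumerate}
\end{proposition}

\section{Main Results}

\subsection{Short futures control long futures}

For $L\in[H]$ and $\Lambda\ge1$, call a POMDP \emph{$(L,\Lambda)$-stable} if
\[
\|x\|_{h,H-h+1}\le\Lambda\,\|x\|_{h,L}\qquad\text{for all }x\in\R^S\text{ and }h\le H-L+1 .
\]

\begin{theorem}[Stability]\label{thm:stable}
Under Assumption~\ref{asp}, the POMDP is $(L,\Lambda)$-stable with
\[
L=\min\{m+k,H\},\qquad \Lambda=\frac{10^k}{\gamma}\binom{H+k}{k}.
\]
\end{theorem}

The constant does not depend on $S$, $A$ or $O$. The matrix $\M_{h,L}$ may still be singular or badly conditioned. The theorem says that a direction which it barely sees has a proportionally small effect on the rest of the episode.

\subsection{Sample-efficient learning}

\paragraph{Algorithm description.}
Let $\Theta(L,\Lambda)$ be the compact set of $(L,\Lambda)$-stable models of the given size. Algorithm~\ref{alg} is the multi-step OMLE of \citet{liu}, run on this set. The policy $\pi_{<h}\circ\mathrm{unif}$ follows $\pi$ for the first $h-1$ actions and then acts uniformly at random. The algorithm never estimates $\K$.

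\begin{algorithm}[t]
\caption{OMLE over stable models}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\mathcal B^1=\Theta(L,\Lambda)$ and $\mathcal D=\emptyset$
\FOR{$t=1,\dots,T$}
\STATE choose $(\theta^t,\pi^t)$ maximizing $V^\pi(\theta)$ over $\theta\in\mathcal B^t$ and all policies $\pi$
\STATE for each $h\le H-L+1$, run $\pi^t_{<h}\circ\mathrm{unif}$ once and add the policy and trajectory to $\mathcal D$
\STATE let $\mathcal B^{t+1}$ be the set of $\theta\in\mathcal B^1$ for which $\sum_{(\pi,\tau)\in\mathcal D}\log\P_\theta^\pi(\tau)$ is within $\beta$ of its maximum on $\mathcal B^1$
\ENDFOR
\STATE \textbf{Output:} the uniform mixture of $\pi^1,\dots,\pi^T$
\end{algorithmic}
\end{algorithm}

\paragraph{Theoretical guarantees.}
We take $(L,\Lambda)$ from Theorem~\ref{thm:stable} and $\beta$ from \eqref{eq:beta}. The following results are proved in Appendix~\ref{app:learn}.

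\begin{theorem}[Sample complexity]\label{thm:upper}
Under Assumption~\ref{asp}, with probability at least $1-\delta$, Algorithm~\ref{alg} outputs an $\eps$-optimal policy after
\[
\tilde\cO\left(S^6(SA+O)H^6\cdot\frac{A^{m+k}\,100^k\binom{H+k}{k}^2}{\gamma^2\eps^2}\right)
\]
episodes.
\end{theorem}

For $1\le k\le H$, the factor due to the hidden directions is at most $(CAH^2/k^2)^k$. The exponents of $S$, $O$, $1/\gamma$ and $1/\eps$ do not grow with $k$. We have not optimized the leading polynomial.

\begin{corollary}[Adaptation to the spectrum]\label{cor:adaptive}
There is an algorithm that is given a budget of $N$ episodes, but no information about the singular values, and has the following guarantee. In every time-homogeneous POMDP, it outputs an $\eps$-optimal policy with probability at least $1-\delta$ once $N$ exceeds
\[
\tilde\cO\left(\poly(S,A,O,H)\cdot\min_{m\in[H],\ 0\le k<S}\frac{A^{2m+k}\,100^k\binom{H+k}{k}^2}{\sigma_{S-k}(\M_{1,m})^2\,\eps^2}\right).
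\]
\end{corollary}

\subsection{A matching lower bound}

\begin{theorem}[Necessity for every profile]\label{thm:lower}
Let $k\ge1$, $A\ge2$, $H\ge200k$, $\eps\le1/2$ and $0\le\lambda_0\le\dots\le\lambda_k=1$. There is a family of time-homogeneous POMDPs with $S=(k+2)A$ and $O=\cO(kA^2H)$ that has the following properties.
\begin{enumerate}
\item[(a)] For each $j$ with $\lambda_j>0$, every member satisfies Assumption~\ref{asp} with $j$ hidden directions, $m=1$ and $\gamma=c\lambda_j/(kAH)$. Moreover, $\sigma_{S-j}(\O)\ge\gamma/\sqrt O$.
\item[(b)] If an algorithm uses $N$ episodes and outputs an $\eps$-optimal policy with probability at least $2/3$ in every member, then
\[
N\ge\frac1{4\eps^2}\,\min_{j:\,\lambda_j>0}\ \frac1{\lambda_j^2}\left(\frac{AH^2}{5376\,k^2}\right)^{j}.
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Taking $\lambda_0=\dots=\lambda_{k-1}=0$ shows that $k$ hidden directions can require $(cAH^2/k^2)^k/\eps^2$ episodes.

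For a general profile, apply Theorem~\ref{thm:upper} with the best $j$ and use $(k/j)^j\le e^k$. This shows that the class of all POMDPs of this size satisfying (a) has minimax sample complexity
\[
\min_j\frac{(AH^2/k^2)^j}{\lambda_j^2\,\eps^2},
\]
up to a factor $C^k\poly(A,H)$ and logarithms. This is the precise meaning of \eqref{eq:headline}. It is a statement about the worst model with a given profile, and a particular model may be easier.

\subsection{Quasi-polynomial planning}

For planning, time-homogeneity is not needed. We count arithmetic operations and charge $\poly(S)$ for a singular value decomposition.

\begin{theorem}[Planning]\label{thm:plan}
Let $\gamma\in(0,1]$ and $k\le S$. Suppose that for each $h$ there is a subspace $\K_h$ of dimension at most $k$ with $\|\O_hx\|_1\ge\gamma\dist(x,\K_h)$ for all $x$. Given the model, $k$ and $\gamma$, an $\eps$-optimal policy can be computed in time
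\[
(2OA)^{\cO((k+1)\gamma^{-2}\log(2SH/\eps))}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:plan}. Policies that use only a short window of history do not suffice here. Two aliased states can store a bit that is shown at the first step and needed at the end.

\section{Proof Overview}

We derive Theorem~\ref{thm:stable} from one lemma and then explain how it leads to Theorem~\ref{thm:upper}. The case $m+k\ge H$ is trivial. By monotonicity of the bounds in $k$, we may assume that $\dim\K=k$.

\subsection{Step 1: triangularize the hidden dynamics}

It is natural to project the dynamics onto $\K$ and study the resulting $k$-dimensional system. However, the projected system need not be a contraction, and it can grow exponentially. We work instead with the distances to a decreasing chain of subspaces of $\K$. These are quotient seminorms, so they retain the contraction property.

\begin{lemma}\label{lem:tri}
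Under Assumption~\ref{asp}(ii), there are seminorms $u_0=\dist(\cdot,\K),u_1,\dots,u_k$ on $\R^S$ with the following properties. Writing $U_i=u_0+\dots+u_i$, for every $h\in[H]$,
\begin{align}
\Phi_hu_j&\le u_j+2\sum_{l=j+1}^ku_l &&(0\le j\le k),\label{eq:tri}\\
U_{i+1}&\le\Phi_hU_i+4U_i &&(0\le i<k).\label{eq:depth}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:tri}. Inequality \eqref{eq:tri} limits how fast these seminorms grow. Inequality \eqref{eq:depth} says that each can be detected with one more step than its predecessors.

\subsection{Step 2: compare long and short futures}

Let $J$ be the matrix indexed by $\{0,\dots,k\}$ with ones strictly above the diagonal and zeros elsewhere. Row $0$ of $J^r$ sums to $\binom kr$. Since $\one^\top z=0$ on $\K$, we have $|\one^\top x|\le u_0(x)$. Put $u=(u_0,\dots,u_k)^\top$. Applying \eqref{eq:rec} and \eqref{eq:tri} $t$ times gives
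\begin{equation}\label{eq:long}
\|\cdot\|_{h,t}\le\Phi_h\cdots\Phi_{h+t-1}u_0\le\big[(I+2J)^tu\big]_0
\le\sum_{r=0}^k2^r\binom tr\binom kr\,U_k\le2^k\binom{t+k}{k}U_k .
\end{equation}

In the other direction, we claim that
\begin{equation}\label{eq:short}
U_i\le5^i\gamma^{-1}\|\cdot\|_{h,m+i}\qquad\text{whenever }h+m+i-1\le H .
\end{equation}
For $i=0$ this is Assumption~\ref{asp}(i). If it holds for $i$, then \eqref{eq:depth} and \eqref{eq:rec} give
\[
U_{i+1}\le5^i\gamma^{-1}\big(\Phi_h\|\cdot\|_{h+1,m+i}+4\|\cdot\|_{h,m+i}\big)\le5^{i+1}\gamma^{-1}\|\cdot\|_{h,m+i+1}.
\]
Combining \eqref{eq:long} for $t=H-h+1$ with \eqref{eq:short} for $i=k$ proves Theorem~\ref{thm:stable}.

\subsection{Step 3: from stability to exploration}

Stability bounds the prediction error of an optimistic model by a sum of one-step errors. Each is a seminorm of the true belief, and each can be detected by $L$ random actions. Measuring distances in squared Hellinger distance makes the cost of these actions $A^L$. The true beliefs lie in $\R^S$, so an elliptical potential argument limits the total error over all rounds.

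\section{Conclusion}

The weakly revealing condition corresponds to the first term of a trade-off that involves all the small singular values of the emission matrix. For time-homogeneous POMDPs, we determined this trade-off up to a fixed polynomial and a constant factor per hidden direction. We also showed that few hidden directions permit quasi-polynomial planning. We have not combined the two results into a learning algorithm that runs in quasi-polynomial time. That question, and the optimal leading polynomial, remain for future work.

\appendix

\section{Proof of Lemma~\ref{lem:tri}}\label{app:tri}

We construct subspaces $\K=\K_0\supset\K_1\supset\dots\supset\K_k=\{0\}$ with $\dim\K_i=k-i$, and weights $1=\omega_0\ge\omega_1\ge\dots\ge\omega_k\ge0$. The seminorms are
\[
u_i=\omega_id_i,\qquad\text{where } d_i=\dist(\cdot,\K_i).
\]

\paragraph{The pivoting rule.}
Suppose that these objects are defined up to index $i<k$. Set
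\begin{equation}\label{eq:pivot}
\omega_{i+1}=\max\big\{\Phi_hu_j(v):\ 0\le j\le i,\ v\in\K_i,\ \|v\|_1=1\big\}.
\end{equation}
By Assumption~\ref{asp}(ii), the restriction of $\Phi_hu_j$ to $\K$ does not depend on $h$. Hence neither does the construction.

We have $\omega_{i+1}\le\omega_i$. Indeed, the terms with $j<i$ already occur in the definition of $\omega_i$. For $j=i$, we use $\Phi_hu_i\le\omega_i\Phi_h\|\cdot\|_1\le\omega_i\|\cdot\|_1$.

Let $(j_i,v)$ attain the maximum. By the Hahn--Banach theorem, there is a linear functional $f$ on $\K_i$ with $|f|\le\Phi_hu_{j_i}$ and $f(v)=\omega_{i+1}$. If $\omega_{i+1}>0$, let $\K_{i+1}=\ker f$. For $z\in\K_i$, the vector $z-f(z)v/\omega_{i+1}$ lies in $\K_{i+1}$. Therefore
\begin{equation}\label{eq:detect}
u_{i+1}(z)\le|f(z)|\le\Phi_hu_{j_i}(z)\qquad(z\in\K_i).
\end{equation}
If $\omega_{i+1}=0$, let $\K_{i+1}$ be any hyperplane of $\K_i$. Then \eqref{eq:detect} is trivial.

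\paragraph{Proof of \eqref{eq:tri}.}
Fix $x\in\R^S$, and let $z_l$ be a nearest point to $x$ in $\K_l$. For $j\le i\le k$, write
\[
x-z_i=(x-z_j)+\sum_{l=j}^{i-1}(z_l-z_{l+1}).
\]
The first term satisfies $\Phi_hu_j(x-z_j)\le\omega_j\|x-z_j\|_1=u_j(x)$. The vector $z_l-z_{l+1}$ lies in $\K_l$ and has norm at most $d_l(x)+d_{l+1}(x)\le2d_{l+1}(x)$. Since $j\le l$, definition \eqref{eq:pivot} gives
\[
\Phi_hu_j(z_l-z_{l+1})\le2\omega_{l+1}d_{l+1}(x)=2u_{l+1}(x).
\]
By the triangle inequality,
\begin{equation}\label{eq:chain}
\Phi_hu_j(x-z_i)\le u_j(x)+2\sum_{l=j+1}^iu_l(x).
\end{equation}
For $i=k$ we have $z_k=0$, and this is \eqref{eq:tri}.

\paragraph{Proof of \eqref{eq:depth}.}
Let $i<k$ and $j=j_i$. Using $\omega_{i+1}\le\omega_i$, then \eqref{eq:detect}, and then \eqref{eq:chain}, we get
\begin{align*}
u_{i+1}(x)&\le\omega_{i+1}\|x-z_i\|_1+u_{i+1}(z_i)\le u_i(x)+\Phi_hu_j(z_i)\\
&\le u_i(x)+\Phi_hu_j(x)+\Phi_hu_j(x-z_i)\le\Phi_hU_i(x)+3U_i(x).
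\end{align*}
Adding $U_i(x)$ to both sides gives \eqref{eq:depth}. \qed

\section{Proofs for the Learning Guarantees}\label{app:learn}

We use two standard consequences of Auerbach's lemma \citep{woj}.
\begin{enumerate}
\item[(A1)] A subspace of dimension at most $S$ in a normed space is the range of a projection of norm at most $S$.
\item[(A2)] For a seminorm $\ell$ on $\R^S$, there are $w_1,\dots,w_S$ with $\max_r|w_r^\top x|\le\ell(x)\le\sum_r|w_r^\top x|$ for all $x$.
\end{enumerate}
Let $D(P,Q)^2=\sum(\sqrt P-\sqrt Q)^2$ be the squared Hellinger distance, so that $\|P-Q\|_1\le2D(P,Q)$. Put $G=H-L+1$, and let $D_h(\theta,\pi)$ be the Hellinger distance between the trajectory laws of $\theta$ and $\theta^\star$ under $\pi_{<h}\circ\mathrm{unif}$. The quantity $D_1(\theta)=D_1(\theta,\pi)$ does not depend on $\pi$.

\subsection{Maximum likelihood estimation}

Set $n=HT$ and $\rho=1/(4H(S+O)n^2)$, and define
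\begin{equation}\label{eq:beta}
\mathcal N=(1+1/\rho)^{S+H(S^2A+SO)},\qquad\beta=1+\log(2\mathcal N/\delta).
\end{equation}
The next lemma is the usual likelihood argument \citep[Appendix B]{liu}, stated for the Hellinger distance.

\begin{lemma}\label{lem:mle}
Suppose that $\theta^\star\in\mathcal B^1$. With probability at least $1-\delta$, for all $t\le T$ we have $\theta^\star\in\mathcal B^t$ and
$\sum_{i<t}\sum_{h\le G}D_h(\theta^t,\pi^i)^2\le3\beta$.
\end{lemma}

\begin{proof}
Round each parameter of $\theta$ strictly upward to a multiple of $\rho$. There are at most $\mathcal N$ possible results. For the policy used in episode $e$, let $P_e$ and $P_e^\star$ be the trajectory laws under $\theta$ and $\theta^\star$. Let $\bar P_e$ be the measure computed from the rounded parameters. Then $\bar P_e\ge P_e$, and $\bar P_e$ has mass at most $(1+(S+O)\rho)^{2H}\le1+n^{-2}$. By Cauchy--Schwarz,
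\[
Z_e:=\sum_\tau\sqrt{\bar P_e(\tau)P_e^\star(\tau)}\le1-\tfrac12D(P_e,P_e^\star)^2+\tfrac1n .
\]
Let $R_e$ be the ratio $\bar P_e/P_e^\star$ at the observed trajectory. The running products of $R_e/(1+n^{-2})$ and of $\sqrt{R_e}/Z_e$ are nonnegative supermartingales. By Ville's inequality and a union bound, with probability at least $1-\delta$, both stay below $\exp(\beta-1)$ for all roundings and all times.

The first bound shows that no log-likelihood exceeds that of $\theta^\star$ by more than $\beta$. Thus $\theta^\star\in\mathcal B^t$. For $\theta\in\mathcal B^t$ we have $\sum_e\log R_e\ge-\beta$, where the sum is over the episodes before round $t$. The second bound then gives
\[
\tfrac12\sum_eD(P_e,P_e^\star)^2-1\le-\sum_e\log Z_e\le\beta-1+\beta/2 .\qedhere
\]
\end{proof}

\subsection{From stability to one-step errors}

Let $x(\tau_h)=B_h(o_h,a_h)\cdots B_1(o_1,a_1)\mu_1$ be the unnormalized belief in the true model.

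\begin{lemma}\label{lem:sim}
For each $\theta'\in\Theta(L,\Lambda)$ there are seminorms $\ell_1,\dots,\ell_G\le2\Lambda S\|\cdot\|_1$ with the following properties. Put $\mathcal E_h(\pi)=\sum_{\tau_{h-1}}\pi(\tau_{h-1})\,\ell_h(x(\tau_{h-1}))$. Then, for every policy $\pi$,
\begin{align}
\|\P^\pi_{\theta'}-\P^\pi_{\theta^\star}\|_1&\le2\Lambda SA^{L/2}D_1(\theta')+\sum_{h\le G}\mathcal E_h(\pi),\label{eq:out}\\
\mathcal E_h(\pi)&\le4\Lambda SA^{L/2}D_h(\theta',\pi).\label{eq:in}
\end{align}
\end{lemma}

\begin{proof}
Primes refer to $\theta'$. Define
\[
\Delta_t(\tau_{h-1})=\|\M_{h,t}\,x(\tau_{h-1})-\M'_{h,t}\,x'(\tau_{h-1})\|_\Pi .
\]
For $t\le L+1$ and $h+t-1\le H$, we claim that
\begin{equation}\label{eq:change}
\sum_{\tau_{h-1}}\pi(\tau_{h-1})\Delta_t(\tau_{h-1})\le2A^{L/2}D_h(\theta',\pi).
\end{equation}
The left side is the $\ell_1$ distance between the two laws of the history up to $o_{h+t-1}$, under $\pi_{<h}$ followed by a maximizing continuation. The squared Hellinger distance between these laws is a nonnegative linear function of the policy weights. The continuation chooses $t-1\le L$ actions, so its weights are at most $A^L$ times the uniform weights. Passing to full trajectories can only increase the distance. This proves \eqref{eq:change}.

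Write $M_h=\M_{h,L}$, $M_h'=\M'_{h,L}$ and $F_h=\|\cdot\|'_{h,H-h+1}$. Then $F_h=\Phi_h'F_{h+1}$ and $F_G=\|M_G'\cdot\|_\Pi$. By (A1), there is a projection $P_h$ onto the range of $M_h'$ with norm at most $S$ in $\|\cdot\|_\Pi$. Choose a matrix $R_h$ with $M_h'R_h=P_hM_h$. Stability of $\theta'$ gives, for all $y,y'\in\R^S$,
\begin{equation}\label{eq:transfer}
F_h(y'-R_hy)\le\Lambda\|P_h(M_h'y'-M_hy)\|_\Pi\le\Lambda S\|M_h'y'-M_hy\|_\Pi .
\end{equation}
For $h<G$ let $E_h(o,a)=B_h'(o,a)R_h-R_{h+1}B_h(o,a)$, and define
\[
\ell_h(y)=\sum_o\max_aF_{h+1}(E_h(o,a)y)\quad(h<G),\qquad\ell_G(y)=\|(P_G-I)M_Gy\|_\Pi .
\]
Taking $y'=0$ in \eqref{eq:transfer} gives $F_h(R_hy)\le\Lambda S\|y\|_1$. Applying this to both terms of $E_h$ shows that $\ell_h\le2\Lambda S\|\cdot\|_1$ for $h<G$. Also, $\ell_G\le(S+1)\|\cdot\|_1$.

Let $e(\tau_{h-1})=x'(\tau_{h-1})-R_hx(\tau_{h-1})$. Then
\begin{equation}\label{eq:err}
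e(\tau_h)=B_h'(o_h,a_h)\,e(\tau_{h-1})+E_h(o_h,a_h)\,x(\tau_{h-1}).
\end{equation}
Hence $\xi_h=\sum_{\tau_{h-1}}\pi(\tau_{h-1})F_h(e(\tau_{h-1}))$ satisfies $\xi_{h+1}\le\xi_h+\mathcal E_h(\pi)$. By \eqref{eq:transfer} and \eqref{eq:change}, we have $\xi_1\le2\Lambda SA^{L/2}D_1(\theta')$. At step $G$, the identity $M_G'x'-M_Gx=M_G'e+(P_G-I)M_Gx$ gives
\[
\|\P^\pi_{\theta'}-\P^\pi_{\theta^\star}\|_1\le\sum_{\tau_{G-1}}\pi(\tau_{G-1})\Delta_L(\tau_{G-1})\le\xi_G+\mathcal E_G(\pi).
\]
This proves \eqref{eq:out}.

For $h<G$, solve \eqref{eq:err} for its last term and apply \eqref{eq:transfer} to the other two. This yields
\[
\ell_h(x(\tau_{h-1}))\le\Lambda S\big(\Delta_L(\tau_{h-1})+\Delta_{L+1}(\tau_{h-1})\big).
\]
Since $(P_G-I)M_G'=0$, we also have $\ell_G(x(\tau_{G-1}))\le(S+1)\Delta_L(\tau_{G-1})$. Now \eqref{eq:change} gives \eqref{eq:in}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

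By Theorem~\ref{thm:stable}, $\theta^\star\in\Theta(L,\Lambda)$. We use nothing else about $\theta^\star$, and we work on the event of Lemma~\ref{lem:mle}. Let $\ell_h^t$ and $\mathcal E_h^t$ be given by Lemma~\ref{lem:sim} for $\theta'=\theta^t$.

Fix $h$. Among the vectors that (A2) provides for $\ell_h^t$, let $w_t$ maximize $\sum_{\tau_{h-1}}\pi^t(\tau_{h-1})|w^\top x(\tau_{h-1})|$. Put
\[
y_t=\sum_{\tau_{h-1}}\pi^t(\tau_{h-1})\operatorname{sign}\big(w_t^\top x(\tau_{h-1})\big)\,x(\tau_{h-1}).
\]
Then
\[
\|y_t\|_2\le1,\qquad\|w_t\|_2^2\le4\Lambda^2S^3,\qquad\mathcal E_h^t(\pi^t)\le S\,w_t^\top y_t,\qquad|w_t^\top y_i|\le\mathcal E_h^t(\pi^i).
\]
Let $W_t=I+\sum_{i<t}y_iy_i^\top$. By \eqref{eq:in}, Lemma~\ref{lem:mle} and $\beta\ge S$, we have $w_t^\top W_tw_t\le52\Lambda^2S^2A^L\beta$. The elliptical potential lemma \citep[Lemma 19.4]{ls} gives $\sum_ty_t^\top W_t^{-1}y_t\le2S\log(1+T)$. By Cauchy--Schwarz,
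\[
\sum_{t\le T}\mathcal E_h^t(\pi^t)\le C\Lambda S^{5/2}\sqrt{A^L\beta T\log(1+T)} .
\]
Lemma~\ref{lem:mle} also gives $(t-1)D_1(\theta^t)^2\le3\beta$, so $\sum_tD_1(\theta^t)\le C\sqrt{\beta T}$. By optimism and \eqref{eq:out},
\begin{equation}\label{eq:final}
\frac1T\sum_t\big(V^\star-V^{\pi^t}(\theta^\star)\big)\le\frac HT\sum_t\|\P^{\pi^t}_{\theta^t}-\P^{\pi^t}_{\theta^\star}\|_1\le CH^2S^{5/2}\Lambda\sqrt{\frac{A^L\beta\log(1+T)}T}.
\end{equation}
This is at most $\eps$ for $T=\tilde\cO(S^6(SA+O)H^5A^L\Lambda^2/\eps^2)$. Each round uses at most $H$ episodes. \qed

\subsection{Proof of Corollary~\ref{cor:adaptive}}

Consider the $\cO(H\log N)$ pairs $(L,\Lambda)$ with $L\in[H]$ and $\Lambda\le2N$ a power of two. Divide half of the budget equally among runs of Algorithm~\ref{alg} with these parameters and confidence $\delta/2$. Divide the other half equally among the resulting policies, and return the one with the highest average reward.

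Let $(m,k)$ attain the minimum in the corollary. By Proposition~\ref{prop:examples}(b) and Theorem~\ref{thm:stable}, one run has $\theta^\star\in\Theta(L,\Lambda)$ with $L\le m+k$ and
\[
\Lambda\le6\sqrt{SA^{m-1}}\,10^k\binom{H+k}k\Big/\sigma_{S-k}(\M_{1,m}).
\]
By \eqref{eq:final}, its output is $(\eps/2)$-optimal for the stated budget. By Hoeffding's inequality, all values are estimated within $\eps/4$ with probability at least $1-\delta/2$. \qed

\section{Proof of the Lower Bound}\label{app:lower}

\subsection{The instance}

Identify the actions with $\mathbb Z_A$. Put $n=32AH$, $p=1/(32AH)$ and $\eta=8k/H\le1/25$. The family is indexed by a key $\kappa\in\mathbb Z_A^n$.

\begin{enumerate}
\item \textbf{States.} A state is a pair $(i,b)$. The stage $i$ lies in $\{0,\dots,k\}\cup\{\bot\}$, and $b\in\mathbb Z_A$ is the correct action. The initial stage is $0$ with probability $\eps$ and $\bot$ otherwise. At every step, $b$ is drawn afresh and uniformly.

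\item \textbf{Transitions.} Stage $\bot$ is absorbing, and every action other than $b$ leads to it. Under action $b$, a stage $i\in\{0,\dots,k-1\}$ advances to $i+1$ with probability $\eta$. Otherwise the stage is unchanged.

\item \textbf{Observations.} State $(i,b)$ independently emits a hint and a signal.
\begin{itemize}
\item With probability $1-p$, the hint is a \emph{ciphertext} $(u,b+\kappa_u)$, where $u$ is uniform in $[n]$.
\item With probability $p$, the hint is a \emph{tag} $(j,b')$, where $j$ is uniform among the $k+2$ stages. If $j=i$ then $b'=b$, and otherwise $b'$ is uniform.
\item The signal equals $(j,\zeta)\in\{0,\dots,k\}\times\{\pm1\}$ with probability $\big(1+\zeta\lambda_j\one\{j=i\}/8\big)/(2k+2)$.
\end{itemize}

\item \textbf{Rewards.} The reward is $1$ if the signal is $(k,+1)$, and $0$ otherwise.
\end{enumerate}

The tags serve only to reveal the directions within each stage. Once $b$ is averaged out, the law of the hint depends on neither the stage nor the key.

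\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Let $\nu_i$ be the uniform distribution on stage $i$. For $x\in\R^S$, put $X_i=\sum_bx(i,b)$ and $\Sigma=\one^\top x$. We have $|\Sigma|\le\|\O x\|_1$.

The marginal of $\O x$ at the signal $(j,\zeta)$ is $(\Sigma+\zeta\lambda_jX_j/8)/(2k+2)$. Its marginal at the tag $(j,b)$ is $\frac p{k+2}\big(x(j,b)+(\Sigma-X_j)/A\big)$. Therefore
\[
\sum_{i=0}^k\lambda_i|X_i|\le8(k+1)\|\O x\|_1,\qquad
\Big\|x-\sum_iX_i\nu_i\Big\|_1\le(k+2)\Big(1+\frac1p\Big)\|\O x\|_1 .
\]
Let $\K$ be the span of the $j$ vectors $\nu_i-\nu_\bot$ with $0\le i<j$. Modulo $\K$, the vector $\sum_iX_i\nu_i$ equals $\Sigma\nu_\bot+\sum_{i=j}^kX_i(\nu_i-\nu_\bot)$. This has norm at most $(1+16(k+1)/\lambda_j)\|\O x\|_1$. Hence $\|\O x\|_1\ge\gamma\dist(x,\K)$ with $\gamma=c\lambda_j/(kAH)$.

If $x$ is orthogonal to $\K$, then $\dist(x,\K)\ge\|x\|_2$, so $\|\O x\|_2\ge\gamma\|x\|_2/\sqrt O$. The min-max principle gives the bound on $\sigma_{S-j}(\O)$. \qed

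\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Draw the key uniformly, and fix a policy $\pi$ that does not depend on it. Let $\P_\bot$ and $\Q_\kappa$ be the trajectory laws when the initial stage is $\bot$ and $0$, respectively. The true law is $\P_\kappa=(1-\eps)\P_\bot+\eps\Q_\kappa$. Under $\P_\bot$ the observations are i.i.d.\ and the trajectory is independent of the key. Below, $\E$ averages over the key and over $\P_\bot$.

\paragraph{The weight of each stage.}
For $0\le i\le k$, define
\[
\phi_t(i)=\Q_\kappa(\tau_t,\ \text{the stage at step $t+1$ is }i)\,/\,\P_\bot(\tau_t).
\]
Let $I_t$ indicate that, in the first $t$ steps, every action following a ciphertext equals its decryption under $\kappa$. At most $\binom ti$ sequences of stages lead from $0$ to $i$ in $t$ steps. Each has $i$ advances and requires $I_t=1$. Given the stage, each observation has likelihood ratio at most $9/8$. Thus
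\[
\phi_t(i)\le\binom ti\eta^i(9/8)^tI_t .
\]

Given the trajectory, the average of $I_t$ over keys is at most $A^{-d}$, where $d$ is the number of distinct indices $u$ seen. At each step, the conditional probability of not seeing a new index is at most $p+H/n\le1/(16A)$. Hence $\E I_t\le(17/(16A))^t$. With $q=3/(2A)\le3/4$, this gives
\[
\E\phi_t(i)\le\binom ti\eta^iq^t,\qquad\E\phi_t(i)^2\le\binom ti^2\eta^{2i}q^t .
\]
Now use $\sum_t\binom tiy^t=y^i/(1-y)^{i+1}$ and $(1-\sqrt q)^{-2}\le56$. We obtain
\begin{equation}\label{eq:moments}
\sum_t\E\phi_t(k)\le4(3\eta)^k\le4,\qquad
\sum_t\E\phi_t(i)^2\le\Big(\sum_t\binom ti\eta^iq^{t/2}\Big)^2\le56\Big(\frac{84\eta^2}A\Big)^i .
\end{equation}

\paragraph{The information in one episode.}
For each key, $Z_t=\Q_\kappa(\tau_t)/\P_\bot(\tau_t)$ is a martingale under $\P_\bot$. If the signal at step $t+1$ is $(j,\zeta)$, then $Z_{t+1}-Z_t=\zeta\lambda_j\phi_t(j)/8$. By \eqref{eq:moments},
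\[
\E(Z_H-1)^2=\frac1{64(k+1)}\sum_{j=0}^k\lambda_j^2\sum_{t<H}\E\phi_t(j)^2\le\chi:=\max_j\lambda_j^2\Big(\frac{84\eta^2}A\Big)^j .
\]
Since $\P_\kappa\ge\P_\bot/2$, we have
\[
\E_\kappa\mathrm{KL}(\P_\bot\|\P_\kappa)\le\E_\kappa\sum_\tau\frac{(\P_\bot(\tau)-\P_\kappa(\tau))^2}{\P_\kappa(\tau)}\le2\eps^2\chi .
\]

Compare the real experiment with a null experiment in which every episode starts in stage $\bot$. In the null experiment, all of the algorithm's policies are independent of the key. By the chain rule, the KL divergence of the null from the real joint law of the key, the data and the output is at most $2N\eps^2\chi$.

\paragraph{A good policy needs the key.}
Let $g(\pi,\kappa)$ be the expected number of steps spent in stage $k$ under $\Q_\kappa$. Then
\[
V^\pi=\frac H{2k+2}+\frac{\eps\,g(\pi,\kappa)}{16(k+1)} .
\]
Consider the policy that decrypts every ciphertext. With probability at least $63/64$, it sees no tag. Under correct play, the time needed for $k$ advances has mean $k/\eta=H/8$, so it is at most $H/2$ with probability at least $3/4$. This policy therefore has $g\ge(3/4-1/64)H/2\ge H/3$. It follows that every $\eps$-optimal policy has $g\ge H/3-16(k+1)\ge H/6$.

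In the null experiment, the output $\hat\pi$ is independent of the key. By \eqref{eq:moments} and Markov's inequality, $g(\hat\pi,\kappa)\ge H/6$ with probability at most $24/H<1/6$. In the real experiment, this event has probability at least $2/3$. Pinsker's inequality gives $2N\eps^2\chi\ge1/2$. Since $84\eta^2=5376k^2/H^2$, the claim follows. \qed

\section{Proofs for Planning}\label{app:plan}

Put $r=2k+2$ and $T_0=\lceil512(k+1)/\gamma^2\rceil$. For a sequence $\tau$ of observation-action pairs starting at a fixed step $h$, let $B_\tau$ be the product of the corresponding belief updates. Policies in this section start at that step.

\subsection{Products of belief updates have low rank}

\begin{lemma}\label{lem:rank}
Under the hypothesis of Theorem~\ref{thm:plan}, for every window of $jT_0$ steps within the episode and every policy $\pi$,
\[
\sum_{|\tau|=jT_0}\pi(\tau)\,\sigma_r(B_\tau)\le2S\cdot2^{-j}.
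\]
\end{lemma}

\begin{proof}
We may assume $r\le S$. For a matrix $X$ with $r$ columns, let $\|X\|_\row$ be the sum of the Euclidean norms of its rows. If $g$ is a standard Gaussian vector, then $\|X\|_\row$ is a fixed multiple of $\E\|Xg\|_1$. Thus $\ell_1$ inequalities between linear images of a vector carry over to $\|\cdot\|_\row$. In particular, $\sum_{|\tau|=t}\pi(\tau)\|B_\tau X\|_\row\le\|X\|_\row$.

Following the extremal problem of \citet{lewis}, define
\[
\vol(X)=\inf_{|\det\Gamma|=1}\|X\Gamma\|_\row .
\]
Then $\sum_{|\tau|=t}\pi(\tau)\vol(B_\tau X)$ is nonincreasing in $t$. We claim that
\begin{equation}\label{eq:half}
\sum_{|\tau|=T_0}\pi(\tau)\vol(B_\tau X)\le\tfrac12\vol(X).
\end{equation}
The left side is unchanged when $X$ is replaced by $X\Gamma$ with $|\det\Gamma|=1$. By homogeneity, it suffices to bound it by $1/2$ when $\|X\|_\row=1$.

In that case the row norms of $X$ form a probability vector $w$. Run $\pi$ from $s_h\sim w$, and let $Y$ be row $s_h$ of $X$, scaled to unit length. Its conditional mean after a history $\tau$ of length $t$ is the row vector
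\[
Y_t=\one^\top B_\tau X/(\one^\top B_\tau w).
\]
Histories with $B_\tau w=0$ have $B_\tau X=0$ and can be ignored. Since $(Y_t)$ is a martingale in the unit ball, some $t<T_0$ satisfies $\E\|Y_{t+1}-Y_t\|_2\le T_0^{-1/2}$.

For $|\tau|=t$, put $Z_\tau=B_\tau X-(B_\tau w)Y_t$. Row $o$ of $\O_{h+t}Z_\tau$ equals $(\O_{h+t}B_\tau w)_o\,(Y_{t+1}-Y_t)$, where $Y_{t+1}$ is evaluated after observing $o$. Hence
\[
\sum_{|\tau|=t}\pi(\tau)\|\O_{h+t}Z_\tau\|_\row\le T_0^{-1/2}.
\]
By the Kadec--Snobar theorem \citep{woj}, there is a projection $P$ onto $\K_{h+t}$ with $\ell_1$ operator norm at most $\sqrt k$. Then $\|(I-P)x\|_1\le(1+\sqrt k)\|\O_{h+t}x\|_1/\gamma$ for all $x$. Therefore
\[
\sum_{|\tau|=t}\pi(\tau)\|(I-P)Z_\tau\|_\row\le\frac{1+\sqrt k}{\gamma\sqrt{T_0}}\le\frac1{16}.
\]

The matrix $B_\tau X-(I-P)Z_\tau=(B_\tau w)Y_t+PZ_\tau$ has rank at most $k+1=r/2$. Let $Q$ be the orthogonal projection onto an $(r/2)$-dimensional subspace of its kernel. The matrix $\Gamma=4Q+(I-Q)/4$ has determinant one, so
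\[
\vol(B_\tau X)\le\|B_\tau X\Gamma\|_\row\le4\|(I-P)Z_\tau\|_\row+\tfrac14\|B_\tau X\|_\row .
\]
Summing with weights $\pi(\tau)$ gives at most $1/2$. Monotonicity in $t$ now proves \eqref{eq:half}.

Iterating \eqref{eq:half} gives $\sum_{|\tau|=jT_0}\pi(\tau)\vol(B_\tau X)\le2^{-j}\|X\|_\row$. Take $X$ with independent standard Gaussian entries, so that $\E\|X\|_\row\le S\sqrt r$. For any $S\times S$ matrix $B$, let $V$ contain its top $r$ right singular vectors. Since $\|\cdot\|_\row$ dominates the Frobenius norm, the AM--GM inequality gives
\[
\vol(BX)\ge\sqrt r\,\det(X^\top B^\top BX)^{1/(2r)}\ge\sqrt r\,\sigma_r(B)\,|\det(V^\top X)|^{1/r}.
\]
The matrix $V^\top X$ is standard Gaussian. The absolute value of its determinant is a product of $r$ chi variables, each stochastically at least $|g_1|$. By Jensen's inequality, $\E|\det(V^\top X)|^{1/r}\ge\exp(\E\log|g_1|)\ge1/2$. Taking expectations over $X$ completes the proof.
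\end{proof}

\subsection{Proof of Theorem~\ref{thm:plan}}

Set $j=\lceil\log_2(8H^2S^{3/2}/\eps)\rceil$, $\ell=jT_0$ and $\eta=\eps/(4H^2\sqrt{Sr})$. Divide the episode into blocks of $\ell$ steps, the last of which may be shorter.

For each complete block and each sequence $\tau$ on it, define a rounding map on beliefs as follows. Project the belief onto the span of the top $\min\{r-1,S\}$ left singular vectors of $B_\tau$. Round its coordinates in that basis to multiples of $\eta$. Then take the Euclidean projection onto the probability simplex. This map takes at most $(2/\eta+3)^r$ values.

Consider the process that starts from the belief $\mu_1$ and draws each observation from its current belief. It updates the belief by Bayes' rule and rounds it at the end of each complete block. This is a finite MDP whose state is a function of the history. At each step it has at most $(OA)^{2\ell}(2/\eta+3)^r$ possible beliefs. Dynamic programming therefore finds its optimal policy in the stated time.

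It remains to compare values. Suppose that a block starts at the belief $b$ and produces $\tau$. Before rounding, the new belief is $B_\tau b/p_\tau$, where $p_\tau=\one^\top B_\tau b$. Since $\|b\|_2\le1$ and projection onto the simplex is nonexpansive, the Euclidean rounding error is at most $\sigma_r(B_\tau)/p_\tau+\eta\sqrt r$. The sequence $\tau$ has probability $\pi(\tau)p_\tau$. By Lemma~\ref{lem:rank}, for every policy, the expected $\ell_1$ rounding error in one block is at most
\[
\sqrt S\,\big(2S\cdot2^{-j}+\eta\sqrt r\big)\le\eps/(2H^2).
\]

Now introduce the roundings one at a time, in chronological order. After the most recently introduced rounding, the process is the true POMDP. The law of its remaining trajectory is a stochastic linear image of the belief. Each rounding thus changes the trajectory law by at most $\eps/(2H^2)$ in $\ell_1$. There are at most $H$ roundings and the total reward is at most $H$, so every policy's value changes by at most $\eps/2$. Hence the computed policy is $\eps$-optimal. \qed

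\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

Each fixed action sequence is a policy, so $\|\M_{h,m}x\|_2\le A^{(m-1)/2}\|x\|_{h,m}$. Suppose that $\sigma_{S-k}(\M_{h,m})\ge\alpha$. Let $\K'$ be spanned by the right singular vectors for the $k$ smallest singular values, and put $\gamma_0=\alpha/\sqrt{SA^{m-1}}$. Then
\[
\|x\|_{h,m}\ge\gamma_0\dist(x,\K').
\]
Also $\gamma_0\le1$, because $\M_{h,m}$ has Frobenius norm at most $\sqrt{SA^{m-1}}$. For $k=0$ this proves (a).

For (b), let $\K=\{z-(\one^\top z)e_1:z\in\K'\}$. If $z$ is a nearest point to $x$ in $\K'$, then
\[
\dist(x,\K)\le\|x-z\|_1+|\one^\top z|\le2\|x-z\|_1+|\one^\top x|\le3\|x\|_{h,m}/\gamma_0 .
\]

For (c), let $\K=\ker\O$. For each observation, move the mass of $x$ on the states that emit it to one of those states. This changes $x$ by an element of $\K$ and leaves a vector of norm $\|\O x\|_1$.

For (d), let $\K=\{x:\one^\top x=0\}$. Then $\dist(x,\K)=|\one^\top x|\le\|x\|_{h,1}$. \qed

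\end{document}
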